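# Cheap Equilibrium Transitions in Supermodular Games Can Require Networks of Tower Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator pays best-responding players to move from one equilibrium of a bimatrix game to another. Huang, Wang, Wei and Zhang studied this problem for one row player facing many column players, that is, on a star. We let the game be played on the links of an arbitrary bipartite network, and ask how cheap the transition can be and how large a network this takes. We treat supermodular games with any finite number of strategies, and transitions from the lowest strategy profile to the highest.

If only players who switch are paid, the infimum of the cost per link over all networks equals the value of a finite linear program. If staying must also be paid for, as in the original model, and no strategy is weakly dominated by a lower one, the infimum is within a game-dependent factor of that value.

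Our main result is that the networks needed can be enormous. For infinitely many $n$, we give a concave supermodular game with $n+1$ strategies per side whose cost per link can be made arbitrarily small. Yet under either payment rule, a sufficiently small cost $\varepsilon$ requires a number of players and rounds that is a tower of exponentials of height $\Omega(n)$, with $n^{-O(n)}/\varepsilon$ on top. This height is optimal up to a constant factor.

## 1 Introduction

A population can remain at a poor equilibrium because nobody gains by moving first. Drivers wait for charging stations, and station operators wait for drivers. Huang, Wang, Wei and Zhang (2024) turned this situation into an optimization problem. Players best respond to the previous round, a mediator may buy any other move by making up the payoff difference, and the aim is to reach a target equilibrium at the least total expense. In their model, one row player faces $k$ column players. They approximate the optimum with an additive error independent of $k$, and show that the number of rounds can be taken linear in the number of row strategies. They leave the case of several row players open.

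With several row players, the cost depends on who interacts with whom. On a suitable network, the mediator can convert a few players and let the change travel, so that the cost per link tends to zero. This raises two questions. What is the least cost per link that any network allows? How large must a network be to come close to it?

For symmetric coordination games with two strategies, a risk-dominant strategy already spreads along a line (Morris 2000). With more strategies, each player climbs several levels, and the moves of neighbors must interleave in the right proportions. We study both questions for supermodular games, in which higher play by neighbors makes higher play more attractive. The least cost has a finite description, but no tower of fixed height bounds the size of the networks that approach it.

### 1.1 Our contribution

Write $\mathrm{tw}_0(x)=x$ and $\mathrm{tw}_{h+1}(x)=2^{\mathrm{tw}_h(x)}$. Consider a supermodular game with row strategies $0,\dots,m$ and column strategies $0,\dots,n$, to be moved from the equilibrium $(0,0)$ to the equilibrium $(m,n)$. The *full cost* follows the rule of Huang et al. The *switching cost* counts only payments to players who change strategy.

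- **Tower lower bound.** For infinitely many $n$, there is a concave game with $m=n$ whose full cost per link has infimum zero, and a number $\varepsilon_n\ge n^{-O(n)}$, with the following property. Even a switching cost of $\varepsilon\le\varepsilon_n$ per link requires $\mathrm{tw}_{\Omega(n)}(\varepsilon_n/\varepsilon)$ players and rounds (Theorem 1). At the accuracy $\varepsilon_n/2$, a tower bound on the number of players holds on an open set of games (Corollary 1).
- **The least cost and a matching height.** The infimum of the switching cost per link is the value $\Lambda$ of a finite linear program. Networks with $\mathrm{tw}_{m+n}(O((m+n)^3/\varepsilon))$ players come within $\varepsilon$ of it (Theorem 2).
- **The original payment rule.** Suppose that no strategy is weakly dominated by a lower one. Then the infimum of the full cost per link lies between $\Lambda$ and a game-dependent multiple of $\Lambda$. If $\Lambda=0$, one round of payments and a network of tower height $m+n$ suffice for any positive cost per link (Theorem 3).
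- **Concave games.** For concave games, whether $\Lambda=0$ can be decided in polynomial time (Theorem 4).

For the lower bound, we design payoffs under which a cheap transition must interleave the moves of a typical player with those of its neighbors in twelve prescribed ways, equally often. This forces the gaps between a player's moves to grow or shrink steadily on a binary scale. The scales of the gaps then satisfy the same twelve conditions. We can therefore take a logarithm of the time range $\Omega(n)$ times.

### 1.2 Related Work

Paying players to obtain a desired outcome is the subject of $k$-implementation (Monderer and Tennenholtz 2004). Our dynamic model and its rewards come from Huang et al. (2024).

Morris (2000) studied which networks let a strategy of a $2\times2$ coordination game spread from a finite seed. Oyama and Takahashi (2015) characterized when such contagion is possible in the three-strategy bilingual game, and gave sufficient conditions for general supermodular games. For binary actions, Oyama and Takahashi (2020) and Morris, Oyama and Takahashi (2024) characterized robustness and implementation through distributions over orders of adoption, a condition known as sequential obedience. Our linear program is a priced, many-strategy version of their idea.

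Our upper bound uses the order-statistics-indistinguishable sets of Gravin, Sun and Tang (2023). Those authors also prove a tower lower bound for a guessing game, and Moore (2013) proves one for Følner sets of Thompson's group $F$. We borrow their general plan of forcing monotone gaps and recursing. Our lower bound has much less to work with: only inequalities between two different random vectors, along twelve non-crossing patterns that supermodular payoffs can enforce. Measuring a gap by its highest differing binary digit comes from the stepping-up method in Ramsey theory (Erdős, Hajnal and Rado 1965).

## 2 Preliminary

The row strategies are $0,\dots,m$ and the column strategies are $0,\dots,n$, where $m,n\ge1$. The payoffs $R(i,j)$ and $C(i,j)$ lie in $[0,1]$. The *marginal payoffs* are
$$\Delta^R_l(j)=R(l,j)-R(l-1,j),\qquad \Delta^C_l(i)=C(i,l)-C(i,l-1).$$
The game is *supermodular* if they are nondecreasing in the opponent's strategy, and *concave* if they are nonincreasing in $l$. Throughout, games are supermodular, and $(0,0)$ and $(m,n)$ are Nash equilibria.

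The *margin* $\delta$ is the least of the numbers $\Delta^R_l(n)$ and $\Delta^C_l(m)$. By supermodularity, $\delta>0$ exactly when no strategy is weakly dominated by a lower one, where identical payoffs count as domination.

A *network* $G$ is a finite simple bipartite graph with a nonempty link set $E$ and no isolated vertices. Its two sides are the row players and the column players. Each player uses one strategy against all its neighbors. Let $U_v(i,s)$ be the total payoff of player $v$ from strategy $i$ against the profile $s$.

A *transformation path*, or *path*, is a sequence of profiles $s(0),\dots,s(T)$. Everyone plays $0$ in $s(0)$ and their highest strategy in $s(T)$. The *reward* of $v$ in round $t$ is
$$\max_i U_v(i,s(t-1))-U_v(s_v(t),s(t-1)). \tag{1}$$
The *full cost* sums (1) over all $v$ and $t$. On a star, it is the cost studied by Huang et al. The *switching cost* sums (1) only over *switches*, the pairs $(v,t)$ with $s_v(t)\ne s_v(t-1)$. It describes players who keep their strategy until they are asked to revise it.

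Let $\kappa_{\rm full}(G)$ and $\kappa_{\rm sw}(G)$ be the least full and switching costs of a path, divided by $|E|$. Clearly $\kappa_{\rm sw}(G)\le\kappa_{\rm full}(G)$. For either cost $\kappa$, we consider the following problem.

**Problem 1:** CHEAPEST NETWORK.
**Input:** Payoff matrices $R,C$ and an accuracy $\varepsilon>0$.
**Output:** A network $G$, with as few players as possible, such that $\kappa(G)\le\inf_{G'}\kappa(G')+\varepsilon$.

The *shortfall* of a switch is (1) with the maximum restricted to $i\le s_v(t)$. It is at most the reward. By supermodularity, it does not increase when the neighbors play higher strategies. The shortfall of a path is the sum over its switches. A path is *monotone* if no player ever lowers its strategy.

**Lemma 1.** *For every path, there is a monotone path with the same number of rounds whose switching cost is at most the shortfall of the given path.*

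*Proof.* Let $\mathrm{br}_v(s)$ be the highest best response of $v$ to $s$. Put $\tilde s(0)=s(0)$ and
$$\tilde s_v(t)=\max\{\tilde s_v(t-1),\ s_v(t),\ \mathrm{br}_v(\tilde s(t-1))\}.$$
This path is monotone and satisfies $\tilde s(t)\ge s(t)$. A switch to the best response is free. Any other switch goes to $s_v(t)$, which then exceeds both the best response and $\tilde s_v(t-1)\ge s_v(t-1)$. So $v$ also switches in the given path. Since a best response lies below $s_v(t)$, the new reward equals the shortfall against $\tilde s(t-1)$. This is at most the shortfall against $s(t-1)$. ∎

In a monotone path, let $\tau_l(v)$ be the first round in which $v$ plays at least $l$, for $l\ge1$. Let
$$g_l(v)=U_v\big(l,s(\tau_l(v)-1)\big)-U_v\big(l-1,s(\tau_l(v)-1)\big)$$
be the marginal payoff of level $l$ at that moment. Write $[x]_+=\max\{x,0\}$.

**Lemma 2.** *In a concave game, the switching cost of a monotone path is at least $\sum_{v,l}[-g_l(v)]_+$.*

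*Proof.* Suppose that $v$ switches from $i$ to $i'$. By concavity, $g_{i+1}(v)\ge\dots\ge g_{i'}(v)$. If the negative terms start at $l_0$, their absolute values sum to the advantage of strategy $l_0-1$ over strategy $i'$. This is at most the reward. ∎

A *staircase* $\gamma$ is a sequence of strategy pairs from $(0,0)$ to $(m,n)$ in which each step raises exactly one coordinate. Let $J_\gamma(i)$ be the column coordinate during the step that takes the row to $i$, if there is such a step. Define $I_\gamma(j)$ symmetrically. In a *unit staircase* all steps have length one, and *row step $l$* and *column step $l$* go from $l-1$ to $l$.

In a monotone path, each link traces a staircase: list the switches of its two ends in order of time, with the row first in case of a tie. Splitting the steps gives the link's unit staircase. Each step then faces a strategy at least as high as the one the player actually faced, with equality if there are no ties.

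## 3 Complexity Results

This section shows that a transition can be asymptotically free while every network on which it is very cheap has tower size.

**Theorem 1.** *Let $n\ge400$ with $n\equiv1\pmod 3$, and let $h=\lfloor n/400\rfloor-1$. There are a concave supermodular game with $m=n$ and positive margin, and a number $\varepsilon_n\ge n^{-O(n)}$, such that:*

1. *$\inf_G\kappa_{\rm full}(G)=0$.*
2. *If $0<\varepsilon\le\varepsilon_n$ and a path on a network $G$ has switching cost at most $\varepsilon|E|$, then $G$ has at least $\mathrm{tw}_h(\varepsilon_n/\varepsilon)$ players and the path has at least that many rounds.*

We prove part 2 here and part 1 in Section 4.4. All implied constants in this section are absolute.

### 3.1 The Game

For integers $r$ and $d$, consider the following infinite lattice path. For each $a\equiv r\pmod3$, it takes row steps $a,a+1,a+2$ at column coordinate $a+d$, and then takes three column steps. It stays in the band
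$$d-2\le j-i\le d+1. \tag{2}$$
Clip both coordinates to $[0,n]$ and delete repeated points. This gives a unit staircase $\Gamma(r,d)$. We use the twelve staircases
$$\Gamma(r,24r),\quad\Gamma(r+1,24r+7),\quad\Gamma(r+1,24r+13),\quad\Gamma(r,24r+18),\qquad r\in\{0,1,2\}.$$
Name them $\gamma_1,\dots,\gamma_{12}$ in order of their offsets $0=d_1<\dots<d_{12}=66$. Consecutive offsets differ by at least $5$. Write $J_u=J_{\gamma_u}$ and $I_u=I_{\gamma_u}$. Before clipping,
$$l+d_u-2\le J_u(l)\le l+d_u,\qquad l-d_u-1\le I_u(l)\le l-d_u+1. \tag{3}$$

Let $\bar J(l)$ and $\bar I(l)$ be the averages over the twelve staircases. Set $R(0,\cdot)=C(\cdot,0)=0$ and
$$\Delta^R_l(j)=j-\bar J(l)-\tfrac1{24}\mathbf 1\big[j\notin\{J_1(l),\dots,J_{12}(l)\}\big],$$
$$\Delta^C_l(i)=i-\bar I(l)-\tfrac1{24}\mathbf 1\big[i\notin\{I_1(l),\dots,I_{12}(l)\}\big].$$
Thus a step carries a *penalty* of $1/24$ unless it belongs to one of the twelve staircases. Dividing all payoffs by $4n(n+1)$ and adding $1/2$ places them in $[1/4,3/4]$. We postpone this normalization until Section 3.4.

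**Lemma 3.** *The game is concave. For both sides and all $l$ and $j<n$,*
$$\Delta_l(j+1)-\Delta_l(j)\ge\tfrac1{24},\qquad\Delta_l(0)\le-\tfrac1{24},\qquad\Delta_l(n)\ge\tfrac1{24}.$$
*The only unit staircases without a penalty are $\gamma_1,\dots,\gamma_{12}$.*

*Proof.* The first inequality is immediate. Since $n\equiv1\pmod3$, we have $J_1(l)\le n-1$. Also $I_1(l)\ge2$, $J_2(l)\ge6$ and $I_2(l)\le n-6$. Hence all averages lie in $[1/12,\,n-1/12]$, which gives the other two inequalities.

If $J_u(l+1)=J_u(l)$ for all $u$, then $\Delta^R_{l+1}=\Delta^R_l$. Otherwise $\bar J$ rises by at least $1/12$, which exceeds the penalty. The same holds for the columns, so the game is concave.

Away from the sides $i=0$ and $j=n$, the twelve staircases lie in the pairwise disjoint bands (2). A staircase without a penalty climbs the side $i=0$ until its first row step, which belongs to some $\gamma_u$. It must then follow $\gamma_u$ until $j=n$, after which it has no choice. ∎

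### 3.2 Flexible Vectors

Let $W\subseteq\{1,\dots,n\}$ be an interval. Two vectors $X,Y\in\mathbb Z^W$ *fit* $\gamma_u$ if both are strictly increasing and, for all $l,j\in W$:

- $X_l\le Y_j$ when row step $l$ precedes column step $j$ in $\gamma_u$;
- $Y_j\le X_l$ otherwise.

**Definition 1.** Random vectors $X,Y\in\{0,\dots,T\}^W$ are *$\varepsilon$-flexible on $W$ with range $T$* if, for each $u\in\{1,\dots,12\}$, some coupling of their distributions fits $\gamma_u$ with probability at least $1-\varepsilon$.

The coupling may depend on $u$, but the two marginal distributions may not.

**Lemma 4.** *Suppose that a monotone path with $T$ rounds has switching cost at most $\varepsilon|E|$. Then there are $O(n\varepsilon)$-flexible vectors on $\{100,\dots,n-100\}$ with range $T$.*

*Proof.* We may assume that $n\varepsilon$ is below a small constant, since otherwise the claim is vacuous.

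**Most links follow one of the twelve staircases.** For a link $e$ between a row player $v$ and a column player $w$, put
$$S_e=\sum_l\Delta^R_l\big(s_w(\tau_l(v)-1)\big)+\sum_l\Delta^C_l\big(s_v(\tau_l(w)-1)\big).$$
The argument $s_w(\tau_l(v)-1)$ counts the levels $j$ with $\tau_j(w)<\tau_l(v)$, and symmetrically for the columns. So the $2n$ arguments add up to $n^2$ minus the number of ties $\tau_l(v)=\tau_j(w)$. The same count for each $\gamma_u$ gives $\sum_l(\bar J(l)+\bar I(l))=n^2$. Therefore
$$S_e=-(\text{number of ties})-\tfrac1{24}(\text{number of penalties}).$$

If $S_e=0$, then by Lemma 3 the link traces some $\gamma_u$ without ties, and we say that it has *class $u$*. Otherwise $S_e\le-1/24$, and it has class $0$. Since $\sum_eS_e=\sum_{v,l}g_l(v)$, Lemma 2 gives $-\varepsilon|E|\le\sum_eS_e\le0$. Hence
$$\#\{\text{links of class }0\}\le24\varepsilon|E|,\qquad\sum_{v,l}|g_l(v)|\le2\sum_{v,l}[-g_l(v)]_+\le2\varepsilon|E|. \tag{4}$$

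**Most players see the twelve classes equally often.** Let $N_u(v)$ count the links of class $u$ at $v$. For $u\ge1$, put $e_u(v)=N_u(v)-\deg(v)/12$, so that $\sum_{u\ge1}e_u(v)=-N_0(v)$. For a column player $w$ and a row player $v$, the payoffs give
$$g_l(w)=\sum_{u\ge1}e_u(w)I_u(l)+O(nN_0(w)),$$
$$g_l(v)=-\sum_{u\ge1}e_u(v)\big(n-J_u(l)\big)+O(nN_0(v)).$$

Use the first equation at $l=d_{u'}+2$ and the second at $l=n-d_{u'}-1$, for $u'=1,\dots,12$. By (3), in both cases the coefficient of $e_u$ is zero for $u>u'$, lies in $\{1,2,3\}$ for $u=u'$, and is always at most $69$. These are triangular $12\times12$ systems whose inverses are bounded by an absolute constant. Thus every player satisfies
$$\sum_{u\ge1}|e_u(v)|=O\Big(\sum_l|g_l(v)|+nN_0(v)\Big).$$
Summing over players and using (4),
$$\sum_v\sum_{u\ge1}|e_u(v)|=O(n\varepsilon|E|). \tag{5}$$

**The couplings.** Choose a row player $v$ with probability $\deg(v)/|E|$, and let $X=(\tau_l(v))_{100\le l\le n-100}$. Define $Y$ in the same way from a column player. Fix $u\ge1$. By (5), each end of a uniformly random link of class $u$ is distributed within total variation distance $O(n\varepsilon)$ of these choices. So $X$ and $Y$ can be coupled to equal the vectors at the two ends of that link with probability $1-O(n\varepsilon)$. On this event, the inequalities between $X$ and $Y$ required by $\gamma_u$ hold.

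It remains to check strict increase. Within our interval, $\Gamma(r,24r)$ has a column step between row steps $l$ and $l+1$ whenever $l+1\equiv r\pmod 3$. It has a row step between column steps $l$ and $l+1$ whenever $l\equiv r\pmod 3$. The three couplings for $r=0,1,2$ therefore show that $X$ and $Y$ are strictly increasing with probability $1-O(n\varepsilon)$. This is a property of the marginals, so it holds in all twelve couplings. ∎

### 3.3 Taking a Logarithm of the Range

For integers $0\le x<y$, let $\mathrm{lev}(x,y)$ be the position of the highest binary digit in which they differ, counted from $0$. For $x<y<z$,
$$\mathrm{lev}(x,y)\ne\mathrm{lev}(y,z),\qquad\mathrm{lev}(x,z)=\max\{\mathrm{lev}(x,y),\mathrm{lev}(y,z)\}. \tag{6}$$
Indeed, $y$ has digit $1$ in position $\mathrm{lev}(x,y)$ and digit $0$ in position $\mathrm{lev}(y,z)$. This proves the first statement, and the second follows from it. In particular, enlarging an interval cannot lower its level.

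**Lemma 5.** *Let $X,Y$ be $\varepsilon$-flexible on $W$ with range $T$, where $\varepsilon<1$ and $|W|\ge500$. Let $W'$ be $W$ with $200$ indices removed from each end. Then there are $105n\varepsilon$-flexible vectors on $W'$ with range $T'=\lfloor\log_2T\rfloor$.*

*Proof.* Replace every outcome of $X$ or $Y$ that is not strictly increasing by a fixed outcome that is. This preserves flexibility. For $Z\in\{X,Y\}$, put $z_a=\mathrm{lev}(Z_a,Z_{a+1})$, written $x_a$ or $y_a$ in the two cases. Define the events
$$P_a(Z):\ z_a>\max\{z_{a+1},z_{a+2}\},\qquad Q_a(Z):\ \max\{z_a,z_{a+1}\}>z_{a+2},\qquad F_a(Z):\ z_a>z_{a+1}.$$
They satisfy
$$P_a\subseteq Q_a,\qquad P_a\subseteq F_a,\qquad F_{a+1}\subseteq Q_a. \tag{7}$$

**Step 1: Transfer between the vectors.** Suppose that $X,Y$ fit $\Gamma(r,d)$. Let $a\equiv r\pmod3$ and $b=a+d$. Whenever the indices lie in $W$,
$$Y_b\le X_a<X_{a+2}\le Y_{b+1}<Y_{b+3}\le X_{a+3}<X_{a+5}\le Y_{b+4}.$$
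By (6),
$$y_b\ge\max\{x_a,x_{a+1}\},\qquad x_{a+2}\ge\max\{y_{b+1},y_{b+2}\},\qquad y_{b+3}\ge\max\{x_{a+3},x_{a+4}\}.$$
Consequently,
$$Q_a(X)\Rightarrow P_b(Y),\qquad Q_{b+1}(Y)\Rightarrow P_{a+2}(X). \tag{8}$$

**Step 2: Closing a cycle.** Take $a$ with $[a-2,a+70]\subseteq W$. Let $r\in\{0,1,2\}$ be its residue modulo $3$, and put $c=24r$. Apply (8) four times as follows.

| Staircase | Index used in place of $a$ | Implication |
|---|---|---|
| $\Gamma(r,c+18)$ | $a$ | $Q_a(X)\Rightarrow P_{a+c+18}(Y)$ |
| $\Gamma(r+1,c+13)$ | $a+4$ | $Q_{a+c+18}(Y)\Rightarrow P_{a+6}(X)$ |
| $\Gamma(r,c)$ | $a+6$ | $Q_{a+6}(X)\Rightarrow P_{a+c+6}(Y)$ |
| $\Gamma(r+1,c+7)$ | $a-2$ | $Q_{a+c+6}(Y)\Rightarrow P_a(X)$ |

Each implication holds with probability at least $1-\varepsilon$ in its own coupling. Each event depends on only one of the vectors, so its probability is the same in all couplings. Together with $P\subseteq Q$, we get a cycle of inequalities with total error $4\varepsilon$. Hence the probabilities of any two of the eight events differ by at most $4\varepsilon$.

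Every index of $Y$ has the form $a+c+6$ for some $a$ with the same residue, and $c+6\le54$. So for either vector and every index $a$ at distance at least $70$ from the ends of $W$,
$$\Pr[Q_a]\le\Pr[P_a]+4\varepsilon,\qquad\Pr[Q_a]\le\Pr[P_{a+q}]+4\varepsilon, \tag{9}$$
where $q=6$ for $X$ and $q=12$ for $Y$.

**Step 3: The levels are monotone.** Put $f_a=\Pr[F_a]$. By (7), $F_{a+1}\setminus F_a\subseteq Q_a\setminus P_a$. So in the range of (9),
$$\Pr[F_{a+1}\setminus F_a]\le4\varepsilon,\qquad f_{a+1}\le f_a+4\varepsilon. \tag{10}$$
Let $V$ be $W$ with $100$ indices removed from each end. For $a\in V$, use (7), (9), and then (10) at most ten times:
$$f_a\le\Pr[Q_{a-1}]\le\Pr[P_{a-1+q}]+4\varepsilon\le f_{a-1+q}+4\varepsilon\le f_{a+1}+44\varepsilon.$$
The probability that exactly one of $F_a$ and $F_{a+1}$ occurs is therefore
$$f_a-f_{a+1}+2\Pr[F_{a+1}\setminus F_a]\le52\varepsilon.$$
Consecutive levels are distinct by (6). So with probability at least $1-52n\varepsilon$, the sequence $(z_a)_{a\in V}$ is strictly increasing or strictly decreasing. We call $Z$ *rising* or *falling* in these two cases.

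**Step 4: The new vectors.** For $l\in W'$, define
$$Z'_l=\begin{cases}z_{l-1}&\text{if $Z$ is rising},\\ T'-z_l&\text{otherwise.}\end{cases}$$
This depends on $Z$ alone and takes values in $\{0,\dots,T'\}$. Fix $u$ and use its coupling. With probability at least $1-105n\varepsilon$, the vectors $X,Y$ fit $\gamma_u$ and each is rising or falling. We show that $X',Y'$ fit $\gamma_u$ on this event. Both are then strictly increasing.

Apply (8) with all indices in $V$. If $X$ is falling, the first implication shows that $Y$ is not rising. If $Y$ is falling, the second shows that $X$ is not rising. So the two vectors have the same direction.

Suppose that both are rising. Let $a=\min V$ and $o=\max\{X_a,Y_a\}$. For $l\in W'$, we have $l-1\ge a+99$. All offsets lie in $[0,66]$, so (3) and the fit give $Z_a\le o\le Z_{l-1}$ for both vectors. By (6),
$$z_{l-1}\le\mathrm{lev}(o,Z_l)\le\mathrm{lev}(Z_a,Z_l)=\max_{a\le i<l}z_i=z_{l-1}.$$
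Thus $Z'_l=\mathrm{lev}(o,Z_l)$.

Suppose that both are falling. Let $a=\max V$ and $o=\min\{X_a,Y_a\}$. In the same way, $Z_{l+1}\le o\le Z_a$ for $l\in W'$, and $Z'_l=T'-\mathrm{lev}(Z_l,o)$.

In either case, $X'$ and $Y'$ are obtained by applying one common nondecreasing function to the entries of $X$ and $Y$ on $W'$. This preserves the weak inequalities between them. ∎

### 3.4 The Tower

**Lemma 6.** *If $X,Y$ are $\varepsilon$-flexible on $W$ with range $T$, where $0<\varepsilon\le1/2$ and $|W|\ge100$, then $T\ge1/\varepsilon$.*

*Proof.* Choose $a\equiv0\pmod3$ with $a,a+18\in W$. Fitting $\Gamma(0,0)$ gives $X_a\le Y_{a+1}$, so $\mathbb E X_a-\mathbb E Y_{a+1}\le\varepsilon T$. Fitting $\Gamma(0,18)$ gives $X_a\ge Y_{a+18}\ge Y_{a+1}+17$, so the same difference is at least $17(1-\varepsilon)-\varepsilon T$. Hence $2\varepsilon T\ge17/2$. ∎

*Proof of Theorem 1, part 2.* Normalize the game, and take a path of switching cost at most $\varepsilon|E|$ on a network with $N$ players. Make it monotone by Lemma 1, and delete the rounds without switches. The number $T$ of remaining rounds is at most the original number. Also $T\le nN$, since each player switches at most $n$ times.

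Undoing the normalization multiplies costs by $4n(n+1)$. So Lemma 4 gives $c_0n^3\varepsilon$-flexible vectors with range $T$, for an absolute constant $c_0\ge1$. Their interval has $n-199\ge400h+100$ indices. Put
$$\varepsilon_n=\frac1{c_0n^4(105n)^h},$$
and let $\varepsilon\le\varepsilon_n$. Apply Lemma 5 a total of $h$ times. The final error is $\varepsilon/(n\varepsilon_n)\le1/2$, and the final range $T_h$ satisfies $T\ge\mathrm{tw}_h(T_h)$. By Lemma 6,
$$T\ge\mathrm{tw}_h(n\varepsilon_n/\varepsilon)\ge n\cdot\mathrm{tw}_h(\varepsilon_n/\varepsilon).$$
The last inequality follows by induction from $2^{nx}\ge n2^x$ for $x\ge1$. Both claims follow. ∎

## 4 Approximation Results

We now return to arbitrary supermodular games. We identify the least switching cost per link, and construct networks of tower height $m+n$ that approach it.

### 4.1 The Staircase Program

Let $A(\gamma)$ and $B(\gamma)$ be the sets of positive row and column strategies visited by a staircase $\gamma$. For a probability distribution $p$ on staircases, define
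$$\begin{aligned}\Phi(p)={}&\sum_A\sum_{i\in A}\max_{i'\le i}\sum_{\gamma:A(\gamma)=A}p_\gamma\big[R(i',J_\gamma(i))-R(i,J_\gamma(i))\big]\\&+\sum_B\sum_{j\in B}\max_{j'\le j}\sum_{\gamma:B(\gamma)=B}p_\gamma\big[C(I_\gamma(j),j')-C(I_\gamma(j),j)\big].\end{aligned}$$
This is the shortfall per link when all players who visit the same strategies are pooled.

**Definition 2.** The *staircase value* of the game is $\Lambda=\min_p\Phi(p)$.

Introducing one variable for each maximum makes this a linear program with $2^{O(m+n)}$ variables and constraints.

**Lemma 7.** *Every network satisfies $\kappa_{\rm sw}(G)\ge\Lambda$.*

*Proof.* By Lemma 1, it suffices to consider a monotone path. Let $p$ be the distribution of the staircase traced by a uniformly random link. Fix $A$ and $i\in A$. Add up the shortfalls of the switches to $i$ over all row players whose set of visited positive strategies is $A$. A sum of maxima is at least the maximum of the sums. So the total is at least $|E|$ times the corresponding term of $\Phi(p)$. The same holds for the columns, since breaking ties only raises the strategies they face. Hence the switching cost is at least $|E|\Phi(p)$. ∎

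### 4.2 Network Construction

To reverse Lemma 7, a player's own switching times must say almost nothing about the staircase on a given link. The following result provides such times. Here $K\uparrow\uparrow b$ is an exponential tower of $b$ copies of $K$, and $t_S$ is the subsequence of $t$ indexed by $S$.

**Lemma 8** (Gravin, Sun and Tang 2023, Lemma 2.4 in the arXiv version). *For $L\ge2$ and $\xi\in(0,1)$, there is a random integer sequence $1\le t_1<\dots<t_L\le T$, with $T=O(L^2/\xi)\uparrow\uparrow(L-1)$, such that $t_S$ and $t_{S'}$ have total variation distance at most $\xi$ whenever $|S|=|S'|$.*

A *trajectory* lists one player's strategies in rounds $0,\dots,T$ of a monotone path.

**Algorithm 1: Network Construction.**
**Input:** A distribution $p$ on staircases and $\varepsilon\in(0,1)$.
**Output:** A network and a monotone path.

1. Put $L=m+n$ and $\xi=\varepsilon/(3L)$. Take the random sequence $t$ of Lemma 8 and an independent staircase $\gamma\sim p$.
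2. Perform the $q$-th step of $\gamma$ in round $t_q$. Let $\mu(\alpha,\beta)$ be the joint distribution of the resulting row trajectory $\alpha$ and column trajectory $\beta$.
3. Put $M=\lceil T^L/\xi\rceil$. Round $\mu$ to a distribution $\mu'$ with values in $\frac1M\mathbb Z$, changing each value by at most $1/M$.
4. For each trajectory used by $\mu'$, create $M$ players, indexed by $\mathbb Z_M$, who follow it. Link $(\alpha,x)$ to $(\beta,x+y)$ for all $x\in\mathbb Z_M$ and $1\le y\le M\mu'(\alpha,\beta)$.

**Theorem 2.** *In every supermodular game, $\inf_G\kappa_{\rm sw}(G)=\Lambda$. For each $\varepsilon\in(0,1)$, a switching cost of at most $\Lambda+\varepsilon$ per link is attained with at most $\mathrm{tw}_{m+n}(O((m+n)^3/\varepsilon))$ players and rounds.*

*Proof.* The lower bound is Lemma 7. For the upper bound, run Algorithm 1 on a minimizer $p$ of $\Phi$. The network is simple and has $M^2$ links. A player with trajectory $\alpha$ has $M\mu'(\alpha,\beta)$ neighbors with trajectory $\beta$, and symmetrically. So the shortfall per link is $\Psi(\mu')$, where $\Psi(\nu)$ is the sum of
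$$\sum_\alpha\ \sum_{t:\alpha_t>\alpha_{t-1}}\ \max_{i\le\alpha_t}\sum_\beta\nu(\alpha,\beta)\big[R(i,\beta_{t-1})-R(\alpha_t,\beta_{t-1})\big]$$
and the analogous expression for the columns.

A trajectory is determined by the rounds in which it reaches each level, so there are at most $T^L$ pairs of trajectories. Hence $\|\mu-\mu'\|_1\le\xi$. Rows switch at most $m$ times, columns switch at most $n$ times, and payoff differences are at most $1$ in absolute value. Thus $\Psi(\mu')\le\Psi(\mu)+L\xi$.

Let $S(\gamma)$ be the set of positions of the row steps in $\gamma$. Describe a row trajectory by its set $A$ of visited positive strategies and its vector $\tau$ of switching times. The row part of $\Psi(\mu)$ is then
$$\sum_A\sum_\tau\sum_{i\in A}\max_{i'\le i}\sum_{\gamma:A(\gamma)=A}p_\gamma\Pr[t_{S(\gamma)}=\tau]\,\big[R(i',J_\gamma(i))-R(i,J_\gamma(i))\big].$$
Replace $S(\gamma)$ by $\{1,\dots,|A|\}$. By Lemma 8, this changes the expression by at most $2m\xi$. The probability no longer depends on $\gamma$, so it factors out of the maximum and sums to $1$ over $\tau$. What remains is the row part of $\Phi(p)$. The same argument applies to the columns. Therefore
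$$\Psi(\mu')\le\Phi(p)+3L\xi=\Lambda+\varepsilon.$$
Lemma 1 turns this bound on the shortfall into a bound on the switching cost.

It remains to bound the size. We have $T\le K\uparrow\uparrow(L-1)$ for some $K=O(L^3/\varepsilon)$ with $K\ge4$. Induction on $b$ gives $K\cdot(K\uparrow\uparrow b)\le\mathrm{tw}_{b-1}(K^2)$, and hence $T\le\mathrm{tw}_{L-1}(K)$. There are at most $2M^2$ players. This is at most $\mathrm{tw}_L(K)$ once the constant in $K$ is large enough. ∎

### 4.3 Paying in Every Round

Under the full cost, a small regret may have to be paid in each of a tower of rounds. We avoid this by giving each player a few extra neighbors who stay at the highest strategy without payment.

**Theorem 3.** *In a supermodular game with margin $\delta>0$,*
$$\Lambda\le\inf_G\kappa_{\rm full}(G)\le12\delta^{-3}\Lambda.$$
*For each $\varepsilon\in(0,1)$, a full cost of at most $12\delta^{-3}\Lambda+\varepsilon$ per link is attained with at most $\mathrm{tw}_{m+n}(c/\varepsilon)$ players and rounds, where $c$ depends only on $m,n,\delta$. All payments are made in the first round.*

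*Proof.* The lower bound follows from Lemma 7. Put $\xi=\delta^3\varepsilon/24$. The proof of Theorem 2 gives a network and a monotone path $s(0),\dots,s(T)$ with shortfall at most $\Lambda+\xi$ per link. Replace each player by $q=\lceil2/\xi\rceil$ copies and each link by a complete bipartite graph $K_{q,q}$. The shortfall per link is unchanged. The new network, with link set $E$, has at most $\xi|E|$ players.

Let $\rho_v$ be the total shortfall of $v$, and put $D=\lceil1/\delta\rceil$. Attach $\lceil\rho_v/\delta\rceil$ *anchors* to $v$. An anchor is a fresh copy of $K_{D,D}$ in which one player, on the side opposite to $v$, is also linked to $v$.

Define a path $\hat s$ as follows. In round $1$, pay all anchor players to take their highest strategy. This costs at most the sum of their degrees, which is $2D^2+1\le12\delta^{-2}$ per anchor. Every other choice, in every round, is the highest best response and is free. Anchor players stay at the top, because each has $D$ neighbors at the top and at most one other neighbor, and $D\delta\ge1$.

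We claim that $\hat s_v(t+1)\ge s_v(t)$ for every player $v$ outside the anchors. We use induction on $t$. Let $i=s_v(t)$, and assume $i>0$, as otherwise there is nothing to prove. Then $v$ switched to $i$ in some round $t'$ with $1\le t'\le t$. Outside the anchors,
$$s(t'-1)\le s(t-1)\le\hat s(t).$$
So against $\hat s(t)$, any strategy below $i$ beats $i$ by at most $\rho_v$ on the old links. On the anchor links it loses at least $\delta\lceil\rho_v/\delta\rceil\ge\rho_v$. Hence the highest best response is at least $i$, which proves the claim.

Everyone is therefore at the top in round $T+1$. The total payment is at most
$$12\delta^{-2}\sum_v\Big(\frac{\rho_v}\delta+1\Big)\le12\delta^{-2}\Big(\frac{\Lambda+\xi}\delta+\xi\Big)|E|\le\big(12\delta^{-3}\Lambda+\varepsilon\big)|E|,$$
and the anchors only increase the number of links. The final size is polynomial in $1/\varepsilon$, $1/\delta$ and the size given by Theorem 2. This is absorbed by enlarging $c$. ∎

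### 4.4 The Hard Game Is Asymptotically Free

For a distribution $p$ on unit staircases, put
$$\Phi_0(p)=\sum_{l=1}^m\big[-\mathbb E_p\,\Delta^R_l(J_\gamma(l))\big]_++\sum_{l=1}^n\big[-\mathbb E_p\,\Delta^C_l(I_\gamma(l))\big]_+.$$

**Lemma 9.** *In every supermodular game, $\Phi(p)\le\max\{m,n\}\,\Phi_0(p)$.*

*Proof.* All unit staircases visit the same strategies. For $l\le i$, we have $J_\gamma(l)\le J_\gamma(i)$. So for $i'\le i$, supermodularity gives
$$\mathbb E_p\big[R(i',J_\gamma(i))-R(i,J_\gamma(i))\big]\le-\sum_{l=i'+1}^i\mathbb E_p\,\Delta^R_l(J_\gamma(l)).$$
Thus each of the $m$ row terms of $\Phi(p)$ is at most the row part of $\Phi_0(p)$. The columns are symmetric. ∎

*Proof of Theorem 1, part 1.* Let $p$ be uniform on $\gamma_1,\dots,\gamma_{12}$. These staircases carry no penalties, so every expectation in $\Phi_0(p)$ is zero. Lemma 9 gives $\Lambda=0$. The margin is positive by Lemma 3, so Theorem 3 applies. ∎

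For these games and $\varepsilon\le\varepsilon_n$, the least number of players that allows a cost of $\varepsilon$ per link therefore lies between
$$\mathrm{tw}_{\lfloor n/400\rfloor-1}(\varepsilon_n/\varepsilon)\qquad\text{and}\qquad\mathrm{tw}_{2n}(c/\varepsilon)$$
under either payment rule, where $c$ depends only on $n$. The need for tower size does not rest on the exact balance of the payoffs.

**Corollary 1.** *Let $n$, $h$ and $\varepsilon_n$ be as in Theorem 1. There is a nonempty open set of supermodular games in which $\inf_G\kappa_{\rm full}(G)=0$, but every network with $\kappa_{\rm sw}(G)\le\varepsilon_n/2$ has at least $\mathrm{tw}_h(1)$ players.*

*Proof.* Let $R,C$ be the normalized game of Theorem 1, and put $\theta=\varepsilon_n/(8n^2)$. Take all games whose entries differ by less than $\theta/2$ from $R(i,j)+\theta i$ and $C(i,j)+\theta j$. Every marginal payoff rises by an amount in $(0,2\theta)$. After normalization, the inequalities of Lemma 3 have slack $1/(96n(n+1))>2\theta$. So these games are supermodular, keep both equilibria and have positive margin. The uniform distribution on the twelve staircases still has $\Phi_0=0$. The infimum is therefore zero by Lemma 9 and Theorem 3.

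Suppose that $\kappa_{\rm sw}(G)\le\varepsilon_n/2$ in such a game. By Lemma 1, some monotone path has shortfall at most $\varepsilon_n|E|/2$. Returning to $R,C$ changes the shortfall of each switch of $v$ by at most $2n\theta\deg(v)$. The total changes by at most $4n^2\theta|E|=\varepsilon_n|E|/2$. Now apply Lemma 1 and part 2 of Theorem 1 with $\varepsilon=\varepsilon_n$. ∎

## 5 Tractable Cases

For concave games, a program of polynomial size decides whether the transition can be made asymptotically free. The games of Theorem 1 are concave, so one can certify efficiently that cheap networks exist even when all of them have tower size.

Let $\Lambda_0$ be the minimum of $\Phi_0(p)$ over distributions on unit staircases.

**Theorem 4.** *In a concave supermodular game with rational payoffs, $\Lambda_0$ can be computed in polynomial time, and*
$$\Lambda_0\le\Lambda\le\max\{m,n\}\,\Lambda_0.$$
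*Hence one can decide in polynomial time whether $\inf_G\kappa_{\rm sw}(G)=0$ and, if the margin is positive, whether $\inf_G\kappa_{\rm full}(G)=0$.*

*Proof.* A distribution on unit staircases induces a unit flow from $(0,0)$ to $(m,n)$ in the directed grid. The grid is acyclic, so every such flow arises in this way. Each expectation in $\Phi_0$ is linear in the flow. Thus $\Lambda_0$ is the value of a linear program with $O(mn)$ variables and constraints.

The upper bound on $\Lambda$ is Lemma 9. For the lower bound, take a monotone path on any network, and let $p$ be the distribution of the unit staircase of a random link. For each $l$,
$$|E|\cdot\mathbb E_p\,\Delta^R_l(J_\gamma(l))\ge\sum_{\text{row players }v}g_l(v),$$
and likewise for the columns. Hence $|E|\Phi_0(p)\le\sum_{v,l}[-g_l(v)]_+$, which is at most the switching cost by Lemma 2. Lemma 1 and Theorem 2 give $\Lambda_0\le\Lambda$. The last statement follows from Theorems 2 and 3. ∎

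The dual of the flow program assigns a weight in $[0,1]$ to each row and column level, and maximizes the least weighted loss of a unit staircase. Such weights are of the kind used in the local potentials of Frankel, Morris and Pauzner (2003).

## 6 Conclusions and Future Work

We studied equilibrium transitions on arbitrary bipartite networks, for supermodular games moving from the lowest profile to the highest. A finite linear program gives the infimum of the switching cost per link. When the margin is positive, it also decides whether the transition can be made asymptotically free under the original payment rule. Approaching the infimum of the switching cost takes, in the worst case, a network whose size is a tower of height linear in the number of strategies. The same is true of asymptotically free transitions under the original rule, in games with positive margin.

Three questions remain open. First, when $\Lambda>0$ we determine the infimum of the full cost only up to the factor $12\delta^{-3}$. Monotone paths may not be optimal for that cost, and we do not know whether its exact infimum is computable. Second, our lower bound concerns costs below $n^{-O(n)}$, and we have not optimized the constant $1/400$. It would be interesting to know what network size a constant accuracy requires, and how few strategies already force superexponential size. Third, our arguments use that the target is the highest profile. An intermediate target may be cheaper to reach by overshooting it, which calls for a different method.
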